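# When Does More Nested Risk Aversion Buy More Energy? A Classification of Finite Charging Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Operators tune nested risk measures in the expectation that more risk aversion will secure more energy. Jiang and Powell called this property *compatibility* and proved it for one fast-charging electric vehicle. We determine exactly which systems have it, among all finite deterministic systems that buy whole units of energy and can accept any purchase schedule within given rate limits. Prices are bounded nondecreasing functions of independent shocks, convex tariffs are allowed, and the one-step risk measures are spectral. Costs obey a diminishing-returns condition that is automatic for on/off charging and for network flow models. A system is compatible in all such markets if and only if energy can be dispatched optimally without foresight, purchases satisfy a substitutes inequality, and any two marginal purchases are either unrelated or perfectly interchangeable. In that case, with a fixed rule for ties, more risk aversion weakly raises cumulative purchases on every sample path. For every other system there is a market in which a nested mean-CVaR policy never buys more in total than a risk-neutral policy, and sometimes buys less. Vehicles that share a feeder, with a common shortage penalty and no individual rate limits, are compatible for all demands and capacities exactly when no multi-period reservation lies strictly inside another.

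## 1 Introduction

Nested risk measures allow risk-averse Markov decision processes (MDPs) to be solved by dynamic programming (Ruszczyński, 2010). They are widely used in energy planning (Philpott and de Matos, 2012; Shapiro et al., 2013; Maceira et al., 2015). The nested objective is hard to interpret, so its parameters are usually adjusted until the simulated policy meets a practical target, such as a bound on the probability of a shortage.

**Motivation.** This procedure presumes that raising the parameters lowers the practical risk. Jiang and Powell (2016) formalized the presumption as *practical risk compatibility*. They proved it for one electric vehicle that can be filled in a single period, and for slower charging when only the first period's parameters vary. They also pointed to hydrothermal studies in which it fails, and raised stations with a shared power source as an extension. Their work leaves open which feature of a system separates success from failure.

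**Problem Overview.** We consider an arbitrary finite deterministic system that buys energy at random prices. It may contain many vehicles and stores, internal allocation decisions, and costs that depend on its whole history. We ask when more risk aversion leads to larger cumulative purchases in every monotone market.

Two effects compete. Future purchases carry price risk, so a risk-averse operator buys early. But suppose the operator must choose between two states that took the same amount of energy to reach. Risk aversion can then favor the state from which *less* will be bought later. We show that a compatible system must leave no room for the second effect.

**Related Work.** Comparative statics in risk aversion have mostly been studied for a single stock, as in the inventory models of Ahmed et al. (2007) and the savings model of Bommier and Le Grand (2019). Ma et al. (2026) showed that the savings comparison can fail for entropic preferences with persistent income, and gave conditions that restore it. Light (2021) gives sufficient conditions for comparative statics in general expected-value MDPs. We know of no earlier characterization of the systems for which the comparison holds.

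We use several existing ideas. Monotone problems can be reduced to a single worst-case measure, as Riedel (2009) does for optimal stopping. Recursions for the marginal values of one stock go back to Derman et al. (1972). Our convexity tool is $M^\natural$-convexity (Murota, 2003), which corresponds to gross substitutes (Fujishige and Yang, 2003). Subramanian et al. (2012) studied whether deferrable loads can be dispatched optimally without foresight.

**Our Results.** All results concern the model of Section 2: finite deterministic systems, integer purchases, bounded monotone prices, convex tariffs with diminishing returns, and spectral risk measures.

- We characterize the compatible systems by three conditions that involve neither prices nor risk measures (Theorem 1). Under these conditions, cumulative purchases and expected cost are both nondecreasing in risk aversion.
- If any condition fails, the comparison of total purchases is reversed, path by path, in some market. Mean-CVaR with constant parameters and an arbitrarily small weight on CVaR suffices for this.
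- Compatible systems have no curse of dimensionality. Their value functions lie in spaces whose dimension is linear in the number of units that can be bought (Theorem 2).
- For vehicles sharing a feeder, with a common penalty and no individual rate limits, the criterion becomes first in, first out (Corollary 2). With just two nested reservations, risk aversion can raise the probability of an unserved vehicle from $0$ to $3/4$.

Section 2 gives the model and Section 3 studies its value functions. Section 4 proves the classification. Section 5 treats computation and parameter selection, and Section 6 treats shared feeders. Proofs not given in the text are in Appendix A.

## 2 Mathematical Formulation

### 2.1 The Charging System

In period $t\in\{1,\dots,T\}$ the operator buys $x_t\in\{0,\dots,m_t\}$ units, where $m_t\ge1$. Let
$$X_t=\prod_{s\le t}\{0,\dots,m_s\},\qquad Y_t=\prod_{s>t}\{0,\dots,m_s\}$$
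be the sets of past and future schedules. The cumulative purchase is $R_t=x_1+\dots+x_t$.

A *system* is a finite rooted tree whose leaves all have depth $T$. The edges leaving a node of depth $t-1$ are the actions of period $t$. Each action is labeled by a purchase, and at each node every amount in $\{0,\dots,m_t\}$ labels at least one action. Actions with the same label are different ways to dispatch the same purchase. Each leaf carries a real *operating cost*, which includes any compensation for shortage and any charge for discarding a surplus. Every finite deterministic control model in which all purchases are available unfolds into such a tree.

Let $F(x)$ be the least operating cost among leaves with schedule $x\in X_T$. This is the cost of dispatch with hindsight. A *dispatch rule* selects, in each period $t$, an action with label $x_t$ as a function of $x_1,\dots,x_t$.

With $e_i$ the $i$th unit vector, write
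$$H_{ij}f(x)=f(x+e_i+e_j)-f(x+e_i)-f(x+e_j)+f(x).$$
Inequalities between these differences are imposed at every point where all their terms are defined. Monotonicity in a vector is componentwise.

### 2.2 The Market

Let $U_1,\dots,U_T$ be independent uniform shocks on $(0,1)$. A *market* consists of prices $P_t=p_t(U_1,\dots,U_t)$, with each $p_t$ bounded, Borel and nondecreasing, and of deterministic convex tariffs $\kappa_t$. Buying $a$ units in period $t$ costs $P_ta+\kappa_t(a)$. The quantile transform puts all bounded independent prices, and all bounded stochastically monotone Markov prices, in this form.

**Assumption 1 (Diminishing Returns).** The function $G(x)=F(x)+\sum_t\kappa_t(x_t)$ satisfies $H_{ii}G\ge0$ and $H_{ii}G\ge H_{ij}G$ for all $i\ne j$.

For on/off charging, where every $m_t=1$, the assumption is vacuous and a tariff only shifts the price. It also holds for network flow models, by fact (M3) below. For any system it holds once the tariffs are sufficiently convex.

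### 2.3 The Base Model and the Risk-Averse MDP

A policy $\pi$ chooses the action of period $t$ after observing $U_1,\dots,U_t$. Its total cost $Z^\pi$ is the operating cost plus all payments. As in Jiang and Powell (2016), the *base model* minimizes $\mathbf E Z^\pi$ subject to a bound on a *practical risk*. Here a practical risk is any monotone functional of a nonincreasing function of $(R_1,\dots,R_T)$. An example is $\mathbf P(R_T<r)$.

A nondecreasing probability density $\varphi$ on $(0,1)$ defines the spectral risk measure
$$\rho_\varphi(Z)=\int_0^1\mathrm{VaR}_v(Z)\,\varphi(v)\,dv.$$
Mean-CVaR with parameters $(\lambda,\alpha)$ has $\varphi(v)=1-\lambda+\lambda(1-\alpha)^{-1}\mathbf 1_{\{v>\alpha\}}$.

Given $\beta=(\varphi_1,\dots,\varphi_T)$, the risk-averse MDP is
$$\min_\pi\ \rho_{\varphi_1}\bigl(\rho_{\varphi_2}(\cdots\rho_{\varphi_T}(Z^\pi)\cdots)\bigr),\tag{1}$$
where $\rho_{\varphi_t}$ acts on $U_t$ with the earlier shocks fixed. We write $\beta\le\beta'$ if $\int_v^1\varphi_t\le\int_v^1\varphi'_t$ for all $t$ and $v$. Raising any $\lambda_t$ or $\alpha_t$ raises $\beta$ in this order.

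**Lemma 1 (Change of Measure).** *Let $\mathbf Q^\beta$ make the shocks independent with densities $\varphi_t$. Then (1) has the same Bellman recursion and optimal value as the minimization of expected cost under $\mathbf Q^\beta$. Every optimal policy for (1) is optimal under $\mathbf Q^\beta$.*

## 3 Structure of the Risk-Averse MDP

A *square* is a triple $(i,j,x)$ with $i<j$ and $x,\ x+e_i+e_j\in X_j$. It compares an extra unit in period $i$ with an extra unit in period $j$. We call the square

- *unrelated* if $H_{ij}F(x,y)=0$ for all $y\in Y_j$, and *linked* otherwise;
- *interchangeable* if $F(x+e_i,y)-F(x+e_j,y)$ does not depend on $y\in Y_j$.

The classification uses three conditions.

**(S1) No need for foresight.** Some dispatch rule attains the cost $F(x)$ for every $x\in X_T$.

**(S2) Substitutes.** $H_{ij}F\ge0$ for $i<j$, and $H_{ij}F\ge\min(H_{ik}F,H_{jk}F)$ for $i<j<k$.

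**(S3) No partial substitutes.** Every linked square is interchangeable.

Replacing $F$ by $G$ changes neither the types of the squares nor (S2) and (S3). For the rest of this section, assume (S1)–(S3) and Assumption 1.

We need three known facts about real functions on integer boxes.

**(M1)** A function $f$ is $M^\natural$-convex if and only if $H_{ij}f\ge0$ for all $i,j$, and $H_{ij}f\ge\min(H_{ik}f,H_{jk}f)$ whenever $k\notin\{i,j\}$. Here $i=j$ is allowed.

**(M2)** Adding a linear function and minimizing over a coordinate both preserve $M^\natural$-convexity (Murota, 2003, Theorem 6.15).

**(M3)** The minimum cost of an integral flow with convex arc costs that carries supplies $x$ to a common sink is $M^\natural$-convex in $x$ (Murota, 2003, Sections 2.2 and 9.6).

Fact (M1) is the local exchange theorem (Murota, 2003, Theorem 6.4; see also Hirai and Murota, 2004). That theorem also lists the inequalities $H_{ij}+H_{kl}\ge\min(H_{ik}+H_{jl},H_{il}+H_{jk})$ for $\{i,j\}\cap\{k,l\}=\varnothing$. On a box they are redundant: if $H_{ik}$ is the largest of the four terms on the right, then $H_{ij}\ge H_{jk}$ and $H_{kl}\ge H_{il}$.

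Averages of $M^\natural$-convex functions need not be $M^\natural$-convex, so these facts alone do not control a stochastic dynamic program. We therefore use a smaller class.

Say that a function $\Phi$ on $X_t$ *respects links* if $\Phi(x+e_i,y)=\Phi(x+e_j,y)$ for every linked square $(i,j,x)$ with $j\le t$ and every continuation $y$ up to period $t$. Let $L_t$ be the linear space of functions that respect links and also satisfy $H_{ij}\Phi(x,y)=0$ on all unrelated squares with $j\le t$. Define
$$\mathcal W_t=\{W\in G(\cdot,0)+L_t:\ W\text{ is }M^\natural\text{-convex}\},$$
where $G(\cdot,0)$ sets all purchases after $t$ to zero.

**Lemma 2 (Unrelated Purchases Stay Apart).** *Let $i<j<k$ and $z,\ z+e_i+e_j+e_k\in X_k$. If $(i,j,z_{\le j})$ is unrelated, then $(i,k,z)$ or $(j,k,z)$ is unrelated.*

**Lemma 3 (One Bellman Step).** *Each $\mathcal W_t$ is closed and convex, and $G\in\mathcal W_T$. For $W\in\mathcal W_t$ and $p\in\mathbb R$, let $V(x)=\min_a\{pa+W(x,a)\}$, with smallest minimizer $a(x)$. Then:*

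*(i) $V\in\mathcal W_{t-1}$.*

*(ii) If $\Phi$ is nonincreasing on $X_t$ and respects links, then $x\mapsto\Phi(x,a(x))$ has the same two properties on $X_{t-1}$.*

*(iii) Let $V'$ be defined in the same way from $W'\in\mathcal W_t$ and $p'\ge p$. If $W'-W$ is nonincreasing, so is $V'-V$.*

By (S1), we may fix a dispatch rule attaining $F$ and optimize only the purchases. By Lemma 1, the post-decision value functions then satisfy $W_T^\beta=G$ and
$$
\begin{aligned}
V_t^\beta(x;u,v)&=\min_a\{p_t(u,v)a+W_t^\beta(x,a;u,v)\},\\
W_{t-1}^\beta(x;u)&=\int_0^1V_t^\beta(x;u,v)\,\varphi_t(v)\,dv,
\end{aligned}\tag{2}
$$
where $u$ lists the first $t-1$ shocks. Let $\pi^\beta$ be the optimal policy that always buys the smallest minimizer, denoted $a_t^\beta$.

**Proposition 1 (Marginal Values).** *Every $W_t^\beta(\cdot\,;u)$ belongs to $\mathcal W_t$. If $\beta\le\beta'$ and $u\le u'$, then $W_t^{\beta'}(\cdot\,;u')-W_t^\beta(\cdot\,;u)$ is nonincreasing. In particular, $a_t^{\beta'}\ge a_t^\beta$ at equal past purchases and equal shocks.*

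## 4 Practical Risk Compatibility

### 4.1 Definitions and the Classification

**Definition 1 (Compatibility).** A system is *compatible* if, in every market satisfying Assumption 1, optimal policies can be selected so that $\beta\le\beta'$ implies $R_t^\beta\le R_t^{\beta'}$ almost surely for all $t$.

Under this definition, every practical risk of Section 2.3 is nonincreasing in $\beta$.

**Definition 2 (Reversal).** A *reversal* consists of a market that has finitely many price paths and satisfies Assumption 1, and a pair $(\lambda,\alpha)\in(0,1)^2$, with the following property. For every risk-neutral optimal policy $\pi$, and every policy $\pi'$ that is optimal for mean-CVaR with parameters $(\lambda,\alpha)$ in all periods,
$$R_T^{\pi'}\le R_T^\pi\ \text{ almost surely},\qquad\mathbf P(R_T^{\pi'}<R_T^\pi)>0.$$

**Theorem 1 (Classification).** *Consider any system as defined in Section 2.1.*

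*(a) Suppose (S1)–(S3) hold. In every market satisfying Assumption 1, $\beta\le\beta'$ implies that the policies $\pi^\beta$ and $\pi^{\beta'}$ satisfy $R_t^\beta\le R_t^{\beta'}$ for all $t$ on every path. Moreover, $\mathbf EZ^{\pi^\beta}\le\mathbf EZ^{\pi^{\beta'}}$.*

*(b) If any of (S1)–(S3) fails, the system has reversals with $\lambda$ arbitrarily small.*

*Hence a system is compatible if and only if it satisfies (S1)–(S3).*

### 4.2 Compatibility

*Proof of Theorem 1(a).* Write $a_t=a_t^\beta$, and let $x'$ be the schedule bought by $\pi^{\beta'}$. Proposition 1 gives $x'_t\ge a_t(x'_{<t})$.

**Purchases.** Fix the shocks and a period $s$. For $t\le s$ and $x\in X_t$, let $-\Phi_t(x)$ be the value of $R_s$ reached by starting from $x$ and then following $\pi^\beta$. The function $\Phi_s(x)=-\sum_{r\le s}x_r$ is nonincreasing and respects links. By Lemma 3(ii), every $\Phi_t$ has these properties. Therefore
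$$\Phi_t(x'_{\le t})\le\Phi_t\bigl(x'_{<t},a_t(x'_{<t})\bigr)=\Phi_{t-1}(x'_{<t}).$$
Chaining these inequalities gives $-R_s^{\beta'}\le\Phi_0=-R_s^\beta$.

**Expected cost.** Let $J_t$ be the expected cost-to-go of $\pi^\beta$ under $\mathbf P$, with $J_T=G$. Put $D_t=W_t^\beta-J_t$. Then $D_T=0$ and, with shocks suppressed,
$$D_{t-1}(x)=\int_0^1V_t^\beta(x)(\varphi_t-1)\,dv+\int_0^1D_t(x,a_t(x))\,dv.$$
We claim that each $D_t$ is nonincreasing and respects links. The second integral inherits these properties by Lemma 3(ii).

For the first integral, Proposition 1 and Lemma 3(iii) show that $V_t^\beta(x+e_i)-V_t^\beta(x)$ is nonincreasing in $v$. Since $\varphi_t-1$ is nondecreasing with integral zero, the integral of their product is nonpositive. Across a linked square, the difference of $V_t^\beta$ does not depend on $v$, so it contributes zero. This proves the claim.

Since $a_t$ minimizes $P_ta+W_t^\beta(x,a)$ and $-D_t$ is nondecreasing, every $a\ge a_t$ satisfies
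$$P_ta+J_t(x,a)\ge P_ta_t+J_t(x,a_t).$$
Thus $\mathbf E[P_tx'_t+J_t(x'_{\le t})]\ge\mathbf EJ_{t-1}(x'_{<t})$. Summing over $t$ gives $\mathbf EZ^{\pi^{\beta'}}\ge J_0=\mathbf EZ^{\pi^\beta}$. ∎

### 4.3 Incompatibility

We now drop (S1)–(S3). Let $B$ bound the absolute operating costs, put $M=4B+1$, and use the tariff $\kappa_t(a)=Ma^2$. All second differences of $F$ are at most $4B$ in absolute value, so Assumption 1 holds.

The optimal costs-to-go from two nodes of equal depth differ by at most $2B$, because the purchases made from one node can be copied from the other. This gives two devices.

- At the price $-2Mb$, the payment for $a$ units is $M(a-b)^2$ plus a constant. This price *forces* the purchase $b$.
- At the price $-M(2b-1)+p$ with $|p|\le2B$, the payment is $M(a-b)(a-b+1)+pa$ plus a constant. Only $b-1$ and $b$ can be optimal, so this price *offers the $b$th unit at $p$*.

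Fix $0\le j<T$ and deterministic prices in periods $1,\dots,j$. Suppose the later purchases are forced to equal a random $y\in Y_j$. A *strategy* consists of actions in periods $1,\dots,j$, followed by a dispatch rule. Its *cost function* $C(y)$ is the operating cost plus the payments in periods $1,\dots,j$. There are finitely many cost functions.

**Lemma 4 (Ties at Equal Energy).** *Suppose that, for some law of $y$ with independent coordinates and full support, two distinct cost functions minimize $\mathbf EC(y)$. Suppose also that all minimizing strategies buy the same total in periods $1,\dots,j$. Then the system has reversals with $\lambda$ arbitrarily small.*

*Proof of Theorem 1(b).*

**Case 1: (S1) fails.** Take $j=0$. The independent laws with full support form a connected set. If the minimizing cost function were unique at each of them, it would be the same function $C$ at all of them. Letting the law tend to each point mass would give $C=F$, which is (S1). So there is a tie, and Lemma 4 applies.

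In the remaining cases (S1) holds, so optimal purchases can be computed from $F$.

**Case 2: $H_{ij}F(z)<0$ for some $i<j$.** Force $z_s$ in each period $s\ne i,j$. In period $j$, force $z_j+\xi$, where $\xi=\mathbf 1_{\{U_j\le1/2\}}$. In period $i$, offer unit $z_i+1$ at $p$. With $\alpha=1/2$, Lemma 1 shows that the net cost of accepting is
$$p+F(z+e_i)-F(z)+\tfrac12(1-\lambda)H_{ij}F(z).$$
This is strictly increasing in $\lambda$. Given $\lambda\in(0,1)$, choose $p$ so that it is negative at $0$ and positive at $\lambda$. Only the risk-neutral policy then accepts.

**Case 3: $H_{rs}F\ge0$ for all $r<s$, but (S2) fails.** Choose $i<j<k$, $z$ and $\eta$ with
$$H_{ij}F(z)<\eta<\min\{H_{ik}F(z),H_{jk}F(z)\}.$$
Proceed as in Case 2, except that period $k$ offers unit $z_k+1$ at $F(z)-F(z+e_k)-\eta$. That offer is accepted exactly when neither earlier extra unit was bought.

After optimizing period $k$, the mixed difference in $(i,j)$ is $H_{ij}F(z)-\eta<0$. So $p$ can again be chosen so that only the risk-neutral policy accepts in period $i$. It buys $1+\xi$ extra units, while the risk-averse policy buys $\xi+(1-\xi)=1$.

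**Case 4: (S2) holds and (S3) fails.** Let $(i,j,x)$ be linked but not interchangeable. Let $y$ be uniform on $Y_j$ and put $\bar F=\mathbf EF(\cdot,y)$. By (S2), $h=H_{ij}\bar F(x)>0$.

Force $x_s$ in the periods $s\le j$ other than $i$ and $j$. For $s\in\{i,j\}$, offer unit $x_s+1$ at $\bar F(x)-\bar F(x+e_s)-h/2$. Relative to refusing both offers, accepting both has net cost $0$, and accepting exactly one has net cost $-h/2$.

All minimizing strategies therefore accept exactly one offer, and either offer will do. The two resulting cost functions differ because the square is not interchangeable. Lemma 4 applies. ∎

## 5 Computation and Selecting the Degree of Risk Aversion

Theorem 1(a) orders both sides of the base model, which settles the selection problem along a chain of parameters.

**Corollary 1 (Bisection).** *Consider a compatible system, a market satisfying Assumption 1, and parameters $\beta^1\le\dots\le\beta^n$. If some $\pi^{\beta^l}$ meets the practical risk constraint, then the first one that does has the least expected cost among those that do. It can be found by solving and evaluating $\lceil\log_2(n+1)\rceil$ MDPs.*

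The classification also limits how complex a compatible system can be. Put $N_t=m_1+\dots+m_t$ and $N=N_T$.

**Theorem 2 (No Curse of Dimensionality).**

*(i) For a compatible system and tariffs satisfying Assumption 1, all functions $W_t^\beta(\cdot\,;u)$ lie in one affine space of dimension at most $N_t+1$. This space does not depend on the prices, on $\beta$, or on $u$.*

*(ii) Suppose in addition that prices form a stochastically monotone Markov chain with $K$ states. Given its transition matrices under $\mathbf Q^\beta$, and access to the values of $G$ and the types of the squares, each decision of $\pi^\beta$ can be computed in a number of operations polynomial in $N$ and $K$.*

*(iii) The functions $F$ of compatible systems on $X_T$ lie in a finite union of linear spaces of dimension at most $1+N(N+1)/2$.*

*Proof.* Fix an increasing lattice path from $0$ to $(m_1,\dots,m_t)$. It has $N_t+1$ points. Any other such path is reached by at most $N_t^2$ exchanges of consecutive steps, and each exchange replaces one middle corner of a square by the other.

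For a function in $L_t$ or in $G(\cdot,0)+L_t$, the relation imposed on that square determines the new value from the old ones. Every point of $X_t$ lies on some path, so the values on the fixed path determine the function. With Proposition 1, this proves (i).

For (ii), store $W_t^\beta$ on the fixed path for each price state. Any other value needed in (2) is recovered by at most $N^2$ exchanges.

For (iii), fix the types of all squares. For each $t$ and $a\ge1$, the function $x\mapsto F(x,a,0)-F(x,0,0)$ belongs to $L_{t-1}$. These functions and $F(0)$ determine $F$. The dimension is therefore at most $1+\sum_tm_t(N_{t-1}+1)\le1+N(N+1)/2$. ∎

For on/off charging, the bound in (iii) is $1+T(T+1)/2$, against $2^T$ for unrestricted costs. It is attained by a single battery with convex holding costs, $F=\sum_tf_t(R_t)$.

## 6 Case Study: Vehicles Sharing a Feeder

We first check (S3) for a single store. Suppose its integer level follows $s_{t+1}=\psi_t(s_t+x_t)$, where $\psi_t$ has increments $0$ or $1$, and that
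$$F(x)=\sum_t\bigl[f_t(s_t+x_t)+g_t(x_t)\bigr].\tag{3}$$
An extra unit in period $i$ raises $s_j$ by $0$ or $1$. In the first case the square $(i,j,x)$ is unrelated. In the second, $x+e_i$ and $x+e_j$ give the same value of $s_j+x_j$, so the square is interchangeable.

**Remark 1.** This covers the model of Jiang and Powell (2016) at every charging speed, when energy is discrete and prices are bounded. Treat the compensation as a final purchase of the shortage, and enforce the total by a large convex penalty. Their Section 4.3 states that slow charging can be incompatible. However, the two derivatives left uncompared there lie on opposite sides of $-P$, which gives the inequality their proof needs.

Now let vehicle $k$ have a window $[a_k,b_k]$ with $a_k<b_k$, and an integer demand $d_k\ge0$. The feeder carries at most $m_t$ units in period $t$, and the vehicles have no individual rate limits. Each unit bought goes to a vehicle that is present or is discarded. Each unit of unmet demand costs $c>0$. Window $l$ lies *strictly inside* window $k$ if $a_k<a_l$ and $b_l<b_k$.

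**Corollary 2 (First In, First Out).**

*(a) If no window lies strictly inside another, the station is compatible for all demands, capacities and $c$. With nonnegative prices and no tariff, total unmet demand under $\pi^\beta$ is nonincreasing in $\beta$ on every path.*

*(b) Otherwise there are demands, capacities, a penalty and independent positive prices, with no tariff, for which the probability of leaving a vehicle unserved is $0$ under risk neutrality and $3/4$ under nested mean-CVaR with $(\lambda,\alpha)=(1/5,1/2)$.*

*Proof.* (a) Order the vehicles so that arrivals and departures are both nondecreasing. Serving them in this order is the earliest-deadline rule, which maximizes delivered energy for every schedule (Glover, 1967). This gives (S1). Facts (M3) and (M1) give (S2) and Assumption 1.

Lay the demands end to end. Let $d_t^-$ be the total demand of vehicles that left before $t$, and $d_t^+$ that of vehicles that have arrived by $t$. The amount already served or expired satisfies $s_1=0$ and
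$$s_{t+1}=\max\{\min(s_t+x_t,d_t^+),\,d_{t+1}^-\}.$$
Period $t$ delivers $x_t-(s_t+x_t-d_t^+)^+$ units. So $F$ has the form (3), and (S3) holds. At nonnegative prices $\pi^\beta$ never buys a unit only to discard it, so unmet demand equals $\sum_kd_k-R_T$.

(b) Call the outer vehicle 1 and the inner vehicle 2. Give each of them demand one, and give the others demand zero. Let $m_t=1$ and $c=100$. Label the periods $a_1,a_2,b_2,b_1$ as $1,2,3,4$. All other periods have price $110$, so nothing is bought in them. Set
$$P_1=50,\qquad P_2=85,\qquad P_3=\begin{cases}10&\text{w.p. }1/4,\\110&\text{w.p. }3/4,\end{cases}\qquad P_4=\begin{cases}10&\text{w.p. }1/2,\\90&\text{w.p. }1/2.\end{cases}$$
Under $\mathbf Q^\beta$, the two low prices have probabilities $1/5$ and $2/5$.

Taking expectations under the relevant measure, the cost-to-go after period 2 is

- $\mathbf E\min(P_3,100)$ if only vehicle 2 is waiting;
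- $\mathbf E\min(P_3,\mathbf EP_4)$ if only vehicle 1 is waiting;
- $\mathbf E\min(P_3,100)+\mathbf EP_4$ if both are waiting.

The undominated choices therefore have the following values.

| Purchases in periods 1 and 2 | Risk-neutral | Risk-averse |
|---|---|---|
| None | 127.5 | 140 |
| Period 1, for vehicle 1 | 127.5 | **132** |
| Period 2, for vehicle 2 | **125** | 133.4 |
| Both | 135 | 135 |

The risk-neutral policy serves vehicle 2 in period 2, and always serves vehicle 1 later. The risk-averse policy serves vehicle 1 first, and serves vehicle 2 only if $P_3=10$. ∎

**Remark 2.** Individual rate limits can destroy compatibility even when the windows coincide. Take four periods, $m_t=2$, $c=1$, and two vehicles with demands 3 and 1, each limited to one unit per period. The square $(1,2,(1,0))$ has mixed difference $1$ at $y=(1,1)$, so it is linked. Yet $F(2,0,y)-F(1,1,y)$ equals $0$ at $y=(0,0)$ and $1$ at $y=(2,0)$. Hence (S3) fails.

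## 7 Discussion and Conclusion

Compatibility can be decided from the deterministic description of a system, before any price model is fitted. When (S1)–(S3) hold, the risk parameter can be tuned by bisection. When they fail, monotone behavior cannot be assumed and must be checked for the market at hand. By Theorem 2, a guarantee for all markets exists only for systems whose value functions are already low-dimensional.

The general reversals are constructed for the purpose. They may use negative prices, their probability may be small, and they concern energy bought, which can exceed energy put to use. Corollary 2(b) shows that a large reversal in actual shortage occurs at ordinary prices.

Necessity also uses convex tariffs when some $m_t>1$, and we do not claim it for linear tariffs alone in that case. Continuous purchases, random arrivals and sales to the grid lie outside the classification.

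## Appendix A: Proofs

**Proof of Lemma 1.** The rearrangement inequality gives $\rho_\varphi(f(U))\ge\int f\varphi$, with equality when $f$ is nondecreasing. Hence the nested cost of any policy is at least its expected cost under $\mathbf Q^\beta$.

Purchases are nonnegative and prices are nondecreasing in the shocks. By backward induction, the optimal cost-to-go under $\mathbf Q^\beta$ at each node is therefore nondecreasing in the shocks. So equality holds at each step of the Bellman recursion, and the two optimal values agree. A policy attaining this value in (1) must also attain it under $\mathbf Q^\beta$. ∎

**Proof of Lemma 2.** For $S\subseteq\{i,j,k\}$, write $F_S(y)=F(z+\sum_{s\in S}e_s,y)$, where $y\in Y_k$. Since $H_{ij}F$ vanishes at both $(z,y)$ and $(z+e_k,y)$, the third mixed difference is zero. Thus
$$H_{ik}F(z+e_j,y)=H_{ik}F(z,y),\qquad H_{jk}F(z+e_i,y)=H_{jk}F(z,y).$$
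Suppose $(i,k,z)$ and $(j,k,z)$ are both linked. Then so are $(i,k,z+e_j)$ and $(j,k,z+e_i)$. By (S3), the four functions
$$F_i-F_k,\qquad F_j-F_k,\qquad F_{ij}-F_{jk},\qquad F_{ij}-F_{ik}$$
are constant. Hence so is
$$H_{ik}F(z,\cdot)-H_{jk}F(z,\cdot)=(F_{ik}-F_{jk})-(F_i-F_j).$$
By (S2), the smaller of the two terms on the left is zero for each $y$. Their difference is constant, so one of them vanishes identically, a contradiction. ∎

**Proof of Lemma 3.** We first show that the inequalities of (M1) become linear on $G(\cdot,0)+L_t$. Only those with three distinct indices $i<j<k$ need attention.

If the $(i,j)$ square is linked, then $H_{ik}=H_{jk}$ throughout the affine space, and the three inequalities reduce to $H_{ij}\ge H_{ik}$. If it is unrelated, Lemma 2 shows that two of the three differences vanish throughout the space, and the inequalities follow from nonnegativity. Thus $\mathcal W_t$ is a polyhedron. The same two cases, with (S2) and Assumption 1, give $G\in\mathcal W_T$.

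For $0\le b<m_t$, put $\mu(x,b)=p+W(x,b+1)-W(x,b)$. It is nondecreasing in $b$, so
$$a(x)=\#\{b:\mu(x,b)<0\},\qquad V(x)=W(x,0)+\sum_b\min\{0,\mu(x,b)\}.\tag{4}$$
By (M1), $\mu(x,b)\le\mu(x+e_i,b)\le\mu(x,b+1)$ wherever these are defined. Hence $a(x+e_i)$ is $a(x)$ or $a(x)-1$. In the second case $\mu(x,b)<0\le\mu(x+e_i,b)$ for $b=a(x)-1$, so the square $(i,t,(x,b))$ is linked.

(i) The function $V$ is $M^\natural$-convex by (M2). Across a linked square with $j<t$, the difference of $W$ is the same constant for every $a$, so $V$ has that difference too.

On an unrelated square with $j<t$, we have $H_{ij}\mu(\cdot,b)=0$. By Lemma 2, $\mu(\cdot,b)$ is unchanged along one edge of the square, and hence along the opposite edge. On the four corners it therefore depends on only one of the two coordinates. Every term of $V$ in (4) then has zero mixed difference.

(ii) If $a(x+e_i)=a(x)$, use the monotonicity of $\Phi$. Otherwise the linked square found above gives $\Phi(x+e_i,a(x)-1)=\Phi(x,a(x))$. The composite function respects links because both $\Phi$ and $a(\cdot)$ do.

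(iii) Put $\Phi=W'-W\in L_t$. For $s\in[0,1]$, let $V_s$ and $a_s$ correspond to $W+s\Phi\in\mathcal W_t$ and the price $p+s(p'-p)$. Each $V_s(x)$ is continuous and piecewise affine in $s$. Except at finitely many $s$, its derivative is
$$\Phi(x,a_s(x))+(p'-p)a_s(x).$$
Both terms are nonincreasing in $x$. Integrating over $s$ proves the claim. ∎

**Proof of Proposition 1.** We use backward induction, starting from $W_T^\beta=G$. Lemma 3(i) gives $V_t^\beta(\cdot\,;u,v)\in\mathcal W_{t-1}$. This set is closed and convex, so it contains the integral in (2).

Let $d(v)=V_t^\beta(x+e_i;u,v)-V_t^\beta(x;u,v)$, and define $d'(v)$ from $\beta'$ and $u'$ in the same way. The induction hypothesis and Lemma 3(iii) show that $d'\le d$ and that $d$ is nonincreasing in $v$. Therefore
$$\int d'\varphi_t'\le\int d\varphi_t'\le\int d\varphi_t,$$
which is the assertion for $t-1$. The comparison of purchases follows from (4). ∎

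**Proof of Lemma 4.** We first find a law at which slight risk aversion changes the optimal cost function. We then add a rare price at which this change lowers the purchase.

Describe a law of $y$ by the coordinates
$$q_{\nu,b}=\mathbf P(y_k\ge b\mid\nu),\qquad1\le b\le m_k,$$
where $\nu=(y_{j+1},\dots,y_{k-1})$ ranges over histories. The expectation $\mathbf E_qC$ is a polynomial in $q$. At laws with full support,
$$\frac{\partial\,\mathbf E_qC}{\partial q_{\nu,b}}=\mathbf P_q(\nu)\bigl(\mathbf E_q[C\mid\nu,b]-\mathbf E_q[C\mid\nu,b-1]\bigr).\tag{5}$$
If all these derivatives vanish for some function, then its conditional expectations never change along a path, so it is constant. Thus *distinct cost functions that tie at a law with full support have distinct gradients there*.

Let $\Theta$ be the open convex set of laws with full support such that $q_{\nu,b}<q_{\nu',b}$ whenever $\nu\le\nu'$ are distinct histories of equal length. Its closure contains every independent law with full support: add to each $q_{\nu,b}$ a small multiple of the sum of the entries of $\nu$.

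For $q\in\Theta$, generate $y$ recursively by $y_k=\#\{b:U_k\le q_{\nu,b}\}$. These amounts are nonincreasing in the shocks, so the prices $-2My_k$ define a market that forces them. For mean-CVaR with parameters $(\lambda,\alpha)$, the law of $y$ under $\mathbf Q^\beta$ is given coordinatewise by
$$q'=q-\lambda\gamma_\alpha(q),\qquad\gamma_\alpha(r)=\min\Bigl\{r,\ \frac{\alpha(1-r)}{1-\alpha}\Bigr\}.\tag{6}$$

Let $q^0$ be the law in the hypothesis. Let $\mathcal N$ be an open ball around it, so small that every minimizer at a point of $\mathcal N$ is a minimizer at $q^0$. Steps 3 and 5 place further upper bounds on its radius. These bounds depend only on $q^0$, $B$ and the finite set of cost functions.

**Step 1: some $q^*\in\Theta\cap\mathcal N$ has distinct coordinates and two distinct minimizers.** Suppose not. The hyperplanes $\{q_{\nu,b}=q_{\nu',b'}\}$ with $\nu\ne\nu'$ divide $\Theta\cap\mathcal N$ into convex chambers. On each chamber the minimizer is unique, and hence constant.

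Let $\Delta$ be the difference of the minimizers on two chambers that share a facet. The polynomial $\mathbf E_q\Delta$ vanishes on the facet, and so on its whole hyperplane. Name the two histories so that $\nu'$ is not a prefix of $\nu$.

If $y$ does not extend $\nu'$, the point mass at $y$ can be represented with any value of $q_{\nu',b'}$. It is therefore represented on the hyperplane, and $\Delta(y)=0$. It follows that
$$\mathbf E_q\Delta=\mathbf P_q(\nu')\,\mathbf E_q[\Delta\mid\nu'].$$
On the facet the first factor is positive. The second does not involve $q_{\nu,b}$, so its variables range over an open set. It is thus the zero polynomial, and $\Delta=0$.

One function $C_1$ is therefore optimal on all of $\Theta\cap\mathcal N$, and by continuity at all independent laws near $q^0$. Let $C_2\ne C_1$ be another minimizer at $q^0$. On independent laws, $\mathbf E(C_2-C_1)$ is affine in each parameter separately and has an interior local minimum of zero. Such a polynomial is harmonic, so it vanishes identically. This gives $C_2=C_1$, a contradiction.

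**Step 2: risk aversion changes the minimizer.** As a function of $\alpha$,
$$(1-\alpha)\gamma_\alpha(r)=\min\{r(1-\alpha),\alpha(1-r)\}$$
has its only kink at $\alpha=r$. For distinct values of $r$ these functions are linearly independent. Hence the vectors $\gamma_\alpha(q^*)$, $0<\alpha<1$, span the whole parameter space.

Two minimizers at $q^*$ have different gradients. We can therefore choose $\alpha$ so that their derivatives along $\gamma=\gamma_\alpha(q^*)$ differ. For small $\lambda>0$, take
$$q=q^*+\tfrac12\lambda\gamma+o(\lambda),\qquad\text{so that}\qquad q'=q^*-\tfrac12\lambda\gamma+o(\lambda).$$
Ties form a closed nowhere dense set, and (6) is a homeomorphism. So the error term can be chosen to make the minimizers $C$ at $q$ and $C'$ at $q'$ unique.

For small $\lambda$, both $q$ and $q'$ lie in $\Theta\cap\mathcal N$, and $C$ and $C'$ are minimizers at $q^*$. Among those minimizers, $C$ has the smallest derivative along $\gamma$ and $C'$ has the largest. Thus $C\ne C'$.

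**Step 3: some unit is worth less under $C'$.** Put $\Delta=C'-C$. Then $\mathbf E_q\Delta>0>\mathbf E_{q'}\Delta$, and the gradient of $\mathbf E\Delta$ at $q^0$ is nonzero.

Suppose that gradient had no positive entry. For $r,r'\in[\varepsilon,1-\varepsilon]$ and every $\alpha$, we have $\gamma_\alpha(r)\ge\varepsilon\gamma_\alpha(r')$. So the entries of $q-q'$ are positive, with ratios bounded independently of $\alpha$ and $\lambda$. For small $\mathcal N$, the mean value theorem would give $\mathbf E_q\Delta<\mathbf E_{q'}\Delta$, a contradiction.

By (5), there are therefore a period $k$, a history $\nu$ and an amount $b$ with $\mu_C<\mu_{C'}$, where
$$\mu_C=\mathbf E_{q^0}[C\mid\nu,b]-\mathbf E_{q^0}[C\mid\nu,b-1].$$
Put $p=-(\mu_C+\mu_{C'})/2$. Then $|p|\le2B$ and
$$p+\mu_C<0<p+\mu_{C'}.\tag{7}$$
The margins in (7) come from a finite set of positive numbers that does not depend on $\mathcal N$.

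**Step 4: the market.** Start from the market with parameter $q$. For small $\delta>0$, let $A$ be the event that the forced history is $\nu$ and $q_{\nu,b}<U_k\le q_{\nu,b}+\delta$. On $A$ we have $y_k=b-1$. Replace the price of period $k$ on $A$ by the price that offers the $b$th unit at $p$. Leave all other prices unchanged as functions of the shocks.

The new price lies between $-2Mb$ and $-2M(b-1)$. Prices were only lowered, and only on $A$. To check monotonicity, it therefore suffices to consider a shock vector outside $A$ that lies below one in $A$. Its history $\tilde\nu$ satisfies $\tilde\nu\ge\nu$.

If $\tilde\nu=\nu$, then $U_k\le q_{\nu,b}$. Otherwise $U_k\le q_{\nu,b}+\delta<q_{\tilde\nu,b}$ for small $\delta$. In both cases its price is at most $-2Mb$. So the modified prices define a market.

**Step 5: the optimal policies.** By Lemma 1, each of the two policies minimizes an expectation under a measure equivalent to $\mathbf P$. It therefore takes Bellman-optimal actions almost surely.

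Before period $k$, the modification changes the finitely many action values by $O(\delta)$. For small $\delta$, every action that is now optimal was also optimal before. A path of such actions extends to an optimal strategy of the unmodified problem. Its cost function is $C$ for the risk-neutral policy and $C'$ for the risk-averse policy. These strategies are also optimal at $q^0$, so the two policies buy the same total in periods $1,\dots,j$.

Consider the node that the risk-neutral policy reaches on $A$ just before period $k$. Since $q^0$ has full support, the strategy above continues optimally under $q^0$ from that node, for both the purchase $b$ and the purchase $b-1$. Since $q^0$ is independent, the law of the later amounts is the same in the two cases. Under $q^0$, the two optimal continuation costs therefore differ by $\mu_C$.

The actual law of the later amounts is uniformly close to that under $q^0$ when $\mathcal N$ is small. By (7), the risk-neutral policy accepts the offer. The same argument with $C'$ and $q'$ shows that the risk-averse policy refuses it.

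All other purchases after period $j$ are forced. Hence $R_T^{\pi'}=R_T^\pi-\mathbf 1_A$ almost surely, and $\mathbf P(A)>0$. ∎
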